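\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cK}{\mathcal K}
\newcommand{\tK}{\widetilde{\mathcal K}}
\newcommand{\tphi}{\widetilde\phi}
\newcommand{\tO}{\widetilde O}
\newcommand{\E}{\mathbb E}
\newcommand{\Ns}{N_{\mathrm s}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\Gres}{\Gamma_{\mathrm{res}}}
\newcommand{\Ccov}{C_{\mathrm{cov}}}
\DeclareMathOperator{\Reg}{Regret}
\DeclareMathOperator{\Fit}{Fit}
\DeclareMathOperator{\clip}{clip}
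\DeclareMathOperator{\tr}{tr}

\title{\textbf{Ordered Sample Splitting Enables\\ Rate-Optimal Transfer in Online RL}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that learns an episodic Markov decision process online can often draw on trajectories from a related task. Chen, Zhang, Chai and Yan (2026) align such data by re-weighting. When the task shift lies in an RKHS with information gain $N^{\beta_1}$, their regret bound over $N$ episodes is at best of order $N^{1/2+\beta_1}$, plus a source term.

We give an algorithm with regret $\tO\bigl(H^5\sqrt{N(1+\Gamma_1+\Gres)}\bigr)$ for arbitrary bounded kernels and state spaces. Here $H$ is the horizon, $\Gamma_1$ is the information gain of the shift, and $\Gres$ is the information gain left in the ambient kernel after the source data. The exponent $1/2+\beta_1$ becomes $(1+\beta_1)/2$, and no covering numbers of function classes or source coverage are needed. We assume that initial states are fixed in advance and that the action set is finite or can be discretized. For Sobolev kernels over actions and finitely many states, a lower bound matches the rate jointly in $N$, the source sample size and the density-ratio error. Without source data the theorem gives regret $\tO(H^5\sqrt{N\Gamma_0})$ for an MDP with any kernel of information gain $\Gamma_0$, which addresses an open problem of Vakili (2024).
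\end{abstract}

\section{Introduction}

Simulators, earlier users and neighbouring markets all supply data that should shorten learning on a new task. \citet{chen2026} make this precise for online reinforcement learning (RL). Their \emph{re-weighted targeting} (RWT) multiplies source continuation values by a transition density ratio, after which the source and target Bellman backups differ only by the reward shift. Suppose that the backups lie in a reproducing kernel Hilbert space (RKHS) $\cK$ and the shift lies in a smaller one, $\tK$. Their main theorem bounds the regret by a quantity of order
\begin{equation}\label{eq:old}
H N^{\frac{1+\beta_1+\max\{\alpha_1,\beta_1\}}2}
+H\sqrt{\Ccov}\,N(\kappa N)^{-\frac1{2(\alpha_0+1)}} .
\end{equation}
Here $N^{\beta_1}$ bounds the information gain of $\tK$, $\alpha_1$ is a covering exponent, $\kappa$ is the source-to-target sampling ratio, $\Ccov$ measures source coverage, and $\alpha_0$ is the exponent in their budget for density-ratio error.

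The first term of \eqref{eq:old} is at least linear once $\beta_1\ge1/2$, however much source data there is. The second can exceed the cost of ignoring the source. The obstacle to a better first term is \emph{data reuse}: the samples in a Bellman regression have also influenced its design points and its continuation value. The same obstacle underlies the open problem of optimal regret in single-task kernel RL \citep{vakili2024}.

We remove it by \emph{ordered sample splitting}. Each trajectory is assigned at random to one cell of an ordered list, and the policy and continuation value of a cell use only earlier cells. Every regression then has a conditionally fixed design. This is affordable only if exploration succeeds with few cells. Our main technical step shows that $O(H^2\log A)$ rounds of exponential weights over $A$ actions halve the largest uncertainty that any surviving policy can meet, down to the statistical error. The number of rounds does not depend on the kernel or the state space.

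\textbf{Contributions.}

(i) \emph{Conceptual:} Alignment need only hold up to an element of $\tK$, which may vary with the continuation value. Structured transition shifts therefore need no density ratio.

(ii) \emph{Algorithmic:} We propose \emph{Split-RWT}, a polynomial-time method whose confidence multiplier contains neither an information gain nor a function-class covering number.

(iii) \emph{Theoretical:} For fixed $H$, we replace the first term of \eqref{eq:old} by $N^{(1+\beta_1)/2}$. We replace the second by a term that, up to logarithms, exceeds neither it nor our single-task bound (Theorem~\ref{thm:main}, Corollary~\ref{cor:stream}).

(iv) \emph{Optimality:} We determine the minimax regret of a Sobolev class of transfer problems up to logarithmic factors (Theorem~\ref{thm:minimax}).

Our power of $H$ is larger than the one displayed in \eqref{eq:old}, and we use some conditions that \citet{chen2026} do not state. Section~\ref{sec:compare} lists them.

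\subsection{Related Work and What Is New}

\textbf{Transfer under task shift.}
The model, the re-weighted labels and the baseline-plus-correction decomposition are taken from \citet{chen2026}. \citet{lin2025} bound regret by the information gain of a difference function in Bayesian optimization, under Gaussian process priors and without transitions. Shifted offline data have also been studied for contextual bandits \citep{cai2024}, linear mixture MDPs \citep{zhang2026} and tabular MDPs \citep{wu2026}. Our bounds are worst-case, and they allow unknown transitions in an infinite-dimensional model.

\textbf{Kernelized RL.}
Kernel bandits admit regret $\tO(\sqrt{N\Gamma_0})$ \citep{valko2013}, which is optimal for Mat\'ern kernels \citep{scarlett2017}. For MDPs, the bound of \citet{yang2020} has an additional information-gain and covering factor and can be superlinear. \citet{vakili2023} claim the bandit rate for a class of kernels with polynomial eigendecay, but a gap in that proof has been reported; see \citet[Section 2]{hu2026}. \citet{hu2026} find the single-task minimax rate for Sobolev kernels on a cube with bounded transition densities. In that model their rate is smaller than $\sqrt{N\Gamma_0}$, and they allow adaptive initial states. Their method uses local polynomials, whereas ours uses no geometry of the state space. To our knowledge, the rate $\sqrt{N\Gamma_0}$ was not previously known for MDPs with general kernels.

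\textbf{Techniques.}
Splitting data to restore independence goes back to \citet{auer2002}, and \citet{kayal2025} keep one transition per episode in reward-free kernel RL. We also use action elimination \citep{evendar2006}, one experts algorithm per state \citep{evendar2009}, policy optimization with bonuses and policy covers \citep{agarwal2020,liu2023}, and scale-free learning rates \citep{derooij2014}. What is new is the contraction of uncertainty in Lemma~\ref{lem:contract}, together with the random interleaving of cells that turns it into a regret bound.

\section{Transferability via Approximate Alignment}

\subsection{Problem Setup}

A target task $m=0$ and a source task $m=1$ share standard Borel spaces $\cS,\cA$, a horizon $H$ and a discount $\gamma\in(0,1]$. Write $x=(s,a)$. At stage $h$ of task $m$, the reward and next state $(r,s')$ are drawn from a law that depends only on $(m,h,x)$. The reward lies in $[0,1]$ and has mean $R^{(m)}_h(x)$, and $s'\sim P^{(m)}_h(\cdot\mid x)$. We drop the superscript $0$ and write $P_hV(x)=\int V\,dP_h(\cdot\mid x)$. The optimal values $V_h^*$ are assumed measurable, which is automatic for finite $\cA$.

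The learner holds $\Ns\ge0$ independent source trajectories, each generated by an arbitrary policy and initial law. It then plays $N$ target episodes. The initial states $s_{1,1},\dots,s_{N,1}$ are arbitrary and unknown, but fixed in advance. If $\pi_n$ is the policy executed in episode $n$, then
\[
\Reg(N)=\sum_{n=1}^N\bigl(V_1^*-V_1^{\pi_n}\bigr)(s_{n,1}).
\]
Corollary~\ref{cor:stream} covers several sources whose data arrive over time.

\subsection{Why Data Reuse Costs a Power of $N$}

An optimistic analysis bounds regret by a confidence multiplier times a sum of predictive standard deviations. For a kernel with information gain $\Gamma$, that sum is $O(\sqrt{N\Gamma})$. If the design and the continuation value are independent of the noise, the multiplier at a given point is logarithmic. The usual bound for adaptive designs adds $\sqrt\Gamma$ to it, and a data-dependent continuation value adds the square root of a log-covering number. These two additions correspond to the factor $N^{\max\{\alpha_1,\beta_1\}/2}$ in \eqref{eq:old}.

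\subsection{Alignment up to a Structured Shift}

Let $\cK$ and $\tK$ be separable RKHSs on $\cS\times\cA$ with measurable feature maps $\phi$ and $\tphi$ of norm at most one. For a weight function $\omega_h$, define
\[
P_h^\omega V(x)=\int\omega_h(s'\mid x)V(s')\,P_h^{(1)}(ds'\mid x).
\]

\begin{assumption}[Aligned shift]\label{as:shift}
There are known constants $B,\bar\omega\ge1$ and measurable weights $\omega_h\in[0,\bar\omega]$ such that, for all $h$ and all measurable $V:\cS\to[0,1]$,
\[
\max\Bigl\{\|R_h^{(1)}\|_{\cK},\ \|P_h^\omega V\|_{\cK},\ \|R_h-R_h^{(1)}\|_{\tK},\ \|P_hV-P_h^\omega V\|_{\tK}\Bigr\}\le B .
\]
\end{assumption}

Three cases are of interest.
\begin{itemize}
\item \emph{The model of \citet{chen2026}, with a bounded ratio.} Take $\omega_h=dP_h/dP_h^{(1)}$, so that $P_h^\omega=P_h$. The target backups are bounded in $\cK$, and the reward shift is bounded in $\tK\subseteq\cK$. An inclusion of RKHSs is continuous, so $R_h^{(1)}$ is bounded in $\cK$ as well.
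\item \emph{Structured transition shift.} Take $\omega\equiv1$ when $(P_h-P_h^{(1)})V$ is bounded in $\tK$. No absolute continuity is required.
\item \emph{A single task.} Take $\Ns=0$, identical tasks, $\omega\equiv1$ and $\tK=\{0\}$.
\end{itemize}

\begin{assumption}[Weight error]\label{as:weight}
The learner is given nonrandom measurable functions $\widehat\omega_h\in[0,\bar\omega]$, for example fitted on separate data, and a number $\varepsilon\ge0$. With probability at least $1-\delta_0$, the values on the source transitions satisfy
\begin{equation}\label{eq:weight}
\sum_{i=1}^{\Ns}(\widehat\omega_{i,h}-\omega_{i,h})^2\le\Ns\varepsilon^2\qquad\text{for all }h .
\end{equation}
\end{assumption}

\begin{assumption}[Action net]\label{as:net}
The learner knows a set $\cA_0\subseteq\cA$ of at most $A$ actions, where $A\ge2$, with the following property. For every $(s,a)$ there is $a'\in\cA_0$ such that $\|\phi(s,a)-\phi(s,a')\|\le1/N$ and $\|\tphi(s,a)-\tphi(s,a')\|\le1/N$.
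\end{assumption}

For finite $\cA$, take $\cA_0=\cA$. If $\cA\subset\mathbb R^d$ is bounded and the features are uniformly H\"older in $a$, then $\log A=O(d\log N)$.

\section{Split-RWT: Algorithmic Framework}

\textbf{Notation.}
Let $\clip$ denote projection onto $[0,1]$, and let $\|v\|_\Lambda^2=\langle v,\Lambda v\rangle$. A convex combination of policies is executed by drawing one component at the start of the episode. For $\delta\in(0,1)$, set
\begin{gather*}
T=\lceil(208H)^2\log A\rceil,\qquad \eta=2\sqrt{(\log A)/T},\qquad K=\lceil\log_2(N+1)\rceil,\\
p_k=\frac{2^{k-1}}{(2^K-1)H(T+1)},\qquad L=\log\frac{32(N+\Ns)NKH(T+2)}{\delta},\qquad \lambda=2L,\\
w=\frac1{1+\Ns\varepsilon^2},\qquad \beta=4B\sqrt\lambda+1+\bar\omega\sqrt{2(L+H\log A)} .
\end{gather*}

\subsection{Aligned Regression within Cells}

A \emph{cell} is a triple $(k,t,h)\in[K]\times[T+1]\times[H]$ consisting of a level, a round and a stage. Each source trajectory and each target episode receives an independent label, equal to $(k,t,h)$ with probability $p_k$. That cell stores the stage-$h$ transition $(x_i,r_i,s_i')$, and the rest of the trajectory is discarded.

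We fit the baseline and the correction jointly, using the following features in $\cK\oplus\tK$:
\[
\psi_{\mathrm s}(x)=(\phi(x),0)/\sqrt2,\qquad \psi(x)=(\phi(x),\tphi(x))/\sqrt2 .
\]
For $\alpha\in\{0,1/H\}$ and $V:\cS\to[0,1]$, let $\Fit^{k,t}_h(\alpha,V)=\langle\widehat\theta,\psi(\cdot)\rangle$, where $\widehat\theta$ minimizes
\begin{equation}\label{eq:ridge}
\sum_{\text{target}}\bigl(\langle\theta,\psi(x_i)\rangle-\alpha r_i-V(s_i')\bigr)^2
+w\sum_{\text{source}}\bigl(\langle\theta,\psi_{\mathrm s}(x_i)\rangle-\alpha r_i-\widehat\omega_{i,h}V(s_i')\bigr)^2+\lambda\|\theta\|^2 .
\end{equation}
The sums run over the current contents of the cell. This is an estimate of $\alpha R_h+P_hV$, and its bonus is
\[
b_h^{k,t}(x)=\beta\|\psi(x)\|_{(\widehat\Lambda_h^{k,t})^{-1}},\qquad
\widehat\Lambda_h^{k,t}=\lambda I+\sum_{\text{target}}\psi(x_i)\psi(x_i)^\top+w\sum_{\text{source}}\psi_{\mathrm s}(x_i)\psi_{\mathrm s}(x_i)^\top .
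\]
The factor $w$ makes the source sample count as about $\min\{\Ns,\varepsilon^{-2}\}$ trajectories.

\subsection{Exploration and Action Elimination}

Level $k$ receives active action sets $\cA_h^{k-1}(s)$ and a policy $\mu^{k-1}$. Its first $T$ rounds treat the bonus as the reward. In round $t\le T$, the policy on $\cA_h^{k-1}(s)$ is
\begin{equation}\label{eq:hedge}
\pi_h^{k,t}(a\mid s)\propto\exp\Biggl(\frac{\eta\sum_{j<t}G_h^{k,j}(s,a)}{\max_{j<t}\max_{a'\in\cA_h^{k-1}(s)}G_h^{k,j}(s,a')}\Biggr).
\end{equation}
It is uniform if $t=1$ or the denominator is zero. Thus each state has a learning rate matched to the uncertainty reachable from it. The policy is evaluated backward from $W^{k,t}_{H+1}=0$:
\begin{equation}\label{eq:eval}
G_h^{k,t}=\clip\bigl(\Fit_h^{k,t}(0,W_{h+1}^{k,t})+2b_h^{k,t}\bigr),\qquad
W_h^{k,t}(s)=\sum_a\pi_h^{k,t}(a\mid s)G_h^{k,t}(s,a).
\end{equation}
The policies that collect data at this level are
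\begin{equation}\label{eq:mix}
\nu^{k,t}=\tfrac12\mu^{k-1}+\tfrac12\pi^{k,t}\quad(t\le T),\qquad
\nu^{k,T+1}=\mu^k=\frac1T\sum_{t=1}^T\nu^{k,t}.
\end{equation}

Round $T+1$ uses the actual rewards, divided by $H$. Starting from $\overline V_{H+1}=\underline V_{H+1}=0$, it computes
\begin{equation}\label{eq:bounds}
\begin{aligned}
\overline Q_h&=\clip\bigl(\Fit_h^{k,T+1}(1/H,\gamma\overline V_{h+1})+b_h^{k,T+1}\bigr),&
\overline V_h(s)&=\max_{a\in\cA_h^{k-1}(s)}\overline Q_h(s,a),\\
\underline Q_h&=\clip\bigl(\Fit_h^{k,T+1}(1/H,\gamma\underline V_{h+1})-b_h^{k,T+1}\bigr),&
\underline V_h(s)&=\max_{a\in\cA_h^{k-1}(s)}\underline Q_h(s,a).
\end{aligned}
\end{equation}
It then keeps the nonempty sets
\begin{equation}\label{eq:elim}
\cA_h^k(s)=\bigl\{a\in\cA_h^{k-1}(s):\max\{\overline Q_h(s,a),\underline Q_h(s,a)\}\ge\underline V_h(s)\bigr\}.
\end{equation}

\subsection{Summary of the Algorithm}

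Algorithm~\ref{alg} recomputes all these objects before every episode; we add a subscript $n$ when the episode matters. All levels collect data throughout the run, so each sees a random sample of the initial states. The stage-$h$ functions can be evaluated at any state from the kernel regression coefficients of the stage-$h$ cells. Hence the number of arithmetic operations and kernel evaluations is polynomial in $N,\Ns,H,A$.

\begin{algorithm}[ht]
\caption{Split-RWT}\label{alg}
\begin{algorithmic}[1]
\STATE Label the source trajectories and store one transition from each.
\STATE Let $\cA_h^0(s)=\cA_0$, and let $\mu^0$ be the uniform policy on $\cA_0$.
\FOR{$n=1,\dots,N$}
\FOR{$k=1,\dots,K$}
\STATE \textbf{(A) Explore.} For $t=1,\dots,T$, compute \eqref{eq:hedge} and \eqref{eq:eval}. Form the mixtures \eqref{eq:mix}.
\STATE \textbf{(B) Eliminate.} Compute \eqref{eq:bounds} and \eqref{eq:elim}.
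\ENDFOR
\STATE \textbf{(C) Deploy.} Draw a label $(k,t,h)$ and run $\nu^{k,t}$ for the whole episode. Store the stage-$h$ transition in cell $(k,t,h)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis and Optimality}

All proofs are in the appendices. The notation $\tO$ hides factors polynomial in $B,\bar\omega,\log A$ and $L$.

\subsection{Complexity Measures}

\begin{definition}[Information gains]
For a feature map $\varphi$, let
\[
\Gamma(\varphi,N)=\sup_{x_1,\dots,x_N}\log\det\bigl(I+[\langle\varphi(x_i),\varphi(x_j)\rangle]_{i,j\le N}\bigr).
\]
Let $\Lambda_h^{\mathrm s}=\sum_{i\le\Ns}\phi(x^{(1)}_{i,h})\phi(x^{(1)}_{i,h})^\top$ be the source covariance, and put $\Phi_h=I+w\Lambda_h^{\mathrm s}$. The \emph{ambient}, \emph{shift} and \emph{residual} information gains are
\[
\Gamma_0(N)=\Gamma(\phi,N),\qquad\Gamma_1(N)=\Gamma(\tphi,N),\qquad\Gres(N)=\max_h\Gamma(\Phi_h^{-1/2}\phi,N).
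\]
\end{definition}

Since $\Phi_h\succeq I$ and $\log\det(I+X)\le\tr X$ for $X\succeq0$,
\begin{equation}\label{eq:res}
\Gres(N)\le\min\Bigl\{\Gamma_0(N),\ N\max_h\sup_x\|\phi(x)\|^2_{\Phi_h^{-1}}\Bigr\}.
\end{equation}

\subsection{Main Regret Theorem}

\begin{theorem}[Regret of Split-RWT]\label{thm:main}
Under Assumptions~\ref{as:shift}--\ref{as:net}, with probability at least $1-\delta-\delta_0$,
\[
\Reg(N)\le C\,H^{9/2}\beta\sqrt{\log A}\,\sqrt{N\bigl(1+\Gamma_1(N)+\Gres(N)\bigr)},
\]
where $C$ is an absolute constant. In particular, $\Reg(N)=\tO\bigl(H^5\sqrt{N(1+\Gamma_1+\Gres)}\bigr)$.
\end{theorem}

To compare with \eqref{eq:old}, consider the protocol of \citet{chen2026}. There are $M$ sources. After $n$ episodes, source $m$ has supplied $n^{(m)}=\kappa^{(m)}n$ independent trajectories, with covariance $\Lambda^{(m)}_{n,h}$, and $\kappa=\sum_m\kappa^{(m)}$. Let $\mathcal E^2_{n,h}$ be the mean squared error, over these $\kappa n$ trajectories, of the nonrandom weight estimates supplied at time $n$. Their coverage condition, with regularizer $\lambda_0\ge1$, is
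\begin{equation}\label{eq:cov}
\phi(x)^\top(\Lambda^{(m)}_{n,h}+\lambda_0I)^{-1}\phi(x)\le\Ccov/n^{(m)}\qquad\text{for all }x,m,h\text{ and }n\le N.
\end{equation}

\begin{corollary}[Streaming sources]\label{cor:stream}
Let every source satisfy Assumption~\ref{as:shift}, let Assumption~\ref{as:net} hold, and let $\Gamma_1(N)\le N^{\beta_1}$ with $\beta_1\ge0$. Suppose that, with probability at least $1-\delta_0$, \eqref{eq:cov} holds and $\mathcal E_{n,h}\le\varepsilon_n$ for all $n,h$, where the $\varepsilon_n$ are known. Then Split-RWT with doubling restarts satisfies, with probability at least $1-\delta-\delta_0$,
\[
\Reg(N)=\tO\Biggl(H^5N^{\frac{1+\beta_1}2}+H^5\min\biggl\{\sqrt{N\Gamma_0(N)},\ \sqrt{M\Ccov}\Bigl(\sqrt{\frac{\lambda_0N}\kappa}+\sum_{n=1}^N\varepsilon_n\Bigr)\biggr\}\Biggr).
\]
\end{corollary}

\subsection{A Matching Lower Bound}

Let $\cS$ be finite with $|\cS|\ge2$, let $\cA=[0,1]^d$, and let $H\ge2$. Fix $\tau_1\ge\tau_0>d/2$ and put $\rho_i=d/(2\tau_i)$. Let $\cK$ and $\tK$ consist of the functions whose sections $f(s,\cdot)$ lie in the Sobolev spaces $W^{\tau_0,2}$ and $W^{\tau_1,2}$, respectively, with equivalent norms. Mat\'ern kernels are examples.

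Let $\mathfrak C(\Ns,\varepsilon)$ be the class of instances, each with a given $\widehat\omega\in[0,\bar\omega]$, such that:
\begin{itemize}
\item Assumption~\ref{as:shift} holds;
\item the source trajectories are i.i.d., and each $x^{(1)}_{i,h}$ has density at least $1/2$ with respect to the uniform law;
\item $\E(\widehat\omega_{i,h}-\omega_{i,h})^2\le\varepsilon^2$ for every $h$.
\end{itemize}

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $\bar\omega\ge2$, let $B$ be a sufficiently large constant, and put $\Neff=\min\{\Ns,\varepsilon^{-2}\}$. With everything other than $N\ge2$, $\Ns$ and $\varepsilon$ held fixed,
\[
\inf_{\mathrm{algorithms}}\ \sup_{\mathfrak C(\Ns,\varepsilon)}\E\Reg(N)
=\widetilde\Theta\Bigl(N^{\frac{1+\rho_1}2}+N\,(N+\Neff)^{-\frac{1-\rho_0}2}\Bigr).
\]
The lower bound holds even if $\omega$ is required to be the true density ratio.
\end{theorem}

\subsection{Comparison, Regimes and Scope}\label{sec:compare}

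\underline{\textit{The shift term.}}
Fix $H$, $M$ and $\lambda_0$. Corollary~\ref{cor:stream} improves the first term of \eqref{eq:old} by the factor $N^{\max\{\alpha_1,\beta_1\}/2}$, and its own first term is sublinear for every $\beta_1<1$. In Theorem~\ref{thm:minimax} we have $\Gamma_1(N)=O(N^{\rho_1})$. So the exponent $(1+\beta_1)/2$ cannot be lowered in general for any $\beta_1\in(0,1)$.

\underline{\textit{The source term.}}
Under the error budget $\sum_n\varepsilon_n\lesssim N(\kappa N)^{-1/(2\alpha_0+2)}$ of \citet{chen2026}, our second term is at most theirs up to logarithms. With exact ratios it falls to $\sqrt{\Ccov}\,N(\kappa N)^{-1/2}$. By \eqref{eq:res}, it never exceeds $\sqrt{N\Gamma_0(N)}$, whatever the coverage.

\underline{\textit{When transfer helps.}}
Theorem~\ref{thm:minimax} has three regimes. If $\Neff\le N$, no algorithm improves on the single-task rate. If $N\le\Neff\le N^{(1-\rho_1)/(1-\rho_0)}$, the rate is $N\Neff^{-(1-\rho_0)/2}$. For larger $\Neff$, only the shift matters. In particular, a worst-case gain requires a mean squared ratio error below $1/N$.

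\underline{\textit{Single-task RL.}}
With $\Ns=0$ and $\tK=\{0\}$, the regret is $\tO(H^5\sqrt{N(1+\Gamma_0(N))})$. The transition condition of \citet{vakili2024}, that densities have bounded RKHS norm, implies ours when the reference measure is finite. Under our conditions on rewards, actions and initial states, this answers the no-regret question posed there for every kernel with $\Gamma_0(N)=O(N^c)$, $c<1$, at the kernel-bandit rate.

\underline{\textit{Scope.}}
We use the following conditions, which are not stated in the theorem of \citet{chen2026}: the initial states do not react to the learner; the actions admit a finite net; and the weights are bounded, are estimated independently of the regression data, and have a known error bound. We do not claim optimality in $H$, or for each individual kernel.

\section{Conclusion}

Up to logarithmic and horizon factors, online transfer costs the square root of $N$ times the information still to be acquired: that of the shift, and that which the source data leave unresolved. The proof rests on the fact that exploration needs few rounds of adaptivity, so every Bellman regression can have its own data. The optimal dependence on $H$ and the case of adaptive initial states remain open.

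\appendix

\section{Technical Lemmas}

Throughout, $\Gamma=1+\Gamma_1(N)+\Gres(N)$ and $S_h=\sum_{i\le\Ns}\psi_{\mathrm s}(x_{i,h}^{(1)})\psi_{\mathrm s}(x_{i,h}^{(1)})^\top$. The first lemma follows the method of \citet{tropp2011} and \citet{minsker2017}.

\begin{lemma}[Operator comparison]\label{lem:matrix}
Let $v_1,\dots,v_m$ be adapted random vectors of norm at most one in a separable Hilbert space. Let $X_i=v_iv_i^\top$, and let $\bar X_i=\E_{i-1}X_i$ be its conditional mean given the past. For $L\ge2$, with probability at least $1-8me^{-L}$,
\[
\tfrac12\sum_i\bar X_i-LI\preceq\sum_iX_i\preceq2\sum_i\bar X_i+LI .
\]
\end{lemma}

\begin{proof}
Suppose first that the dimension is finite. We have $e^{X_i}\preceq I+2X_i$ and $e^{-X_i}\preceq I-X_i/2$. The logarithm is operator monotone, so $\log\E_{i-1}e^{X_i}\preceq2\bar X_i$ and $\log\E_{i-1}e^{-X_i}\preceq-\bar X_i/2$.

By \citet{lieb1973}, for symmetric $D$ the map $X\mapsto\tr\exp(D+\log X)$ is concave on positive definite matrices. Apply Jensen's inequality and monotonicity of the trace exponential for $i=m,\dots,1$. This gives $\E\tr e^Y\le\tr I$ for both $Y=\sum_i(X_i-2\bar X_i)$ and $Y=\sum_i(\bar X_i/2-X_i)$.

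In both cases $\tr Y\ge-2m$, so $\E\tr(e^Y-I-Y)\le2m$. The function $e^y-1-y$ is nonnegative, and it is at least $e^L/2$ for $y\ge L$. Markov's inequality gives $\Pr(Y\not\preceq LI)\le4me^{-L}$.

In infinite dimension, apply this to the projections onto the first $j$ basis vectors. As $j\to\infty$, the failure events increase to $\{Y\not\preceq LI\}$.
\end{proof}

\begin{lemma}[Potential bound]\label{lem:potential}
Fix the source data, a stage $h$ and any distributions $d_1,\dots,d_N$ on $\cS\times\cA$. Put $\bar\Lambda_n=\lambda I+wS_h+\sum_{i<n}\E_{d_i}\psi\psi^\top$. Then $\sum_n\E_{d_n}\|\psi\|^2_{\bar\Lambda_n^{-1}}\le8\Gamma$.
\end{lemma}

\begin{proof}
Draw auxiliary independent points $z_n\sim d_n$, and let $D_n=I+wS_h+\sum_{i<n}\psi(z_i)\psi(z_i)^\top$. By Lemma~\ref{lem:matrix}, the event $D_n\preceq2\bar\Lambda_n$ has probability at least $1/2$. It is independent of $z_n$, so
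\[
\E_{d_n}\|\psi\|^2_{\bar\Lambda_n^{-1}}\le4\,\E\|\psi(z_n)\|^2_{D_n^{-1}} .
\]
Since $y\le2\log(1+y)$ on $[0,1]$, the rank-one determinant formula gives
\[
\sum_n\|\psi(z_n)\|^2_{D_n^{-1}}\le2\log\det\bigl(I+[\langle\psi(z_i),D_1^{-1}\psi(z_j)\rangle]_{i,j}\bigr).
\]
Now $D_1\succeq\frac12(\Phi_h\oplus I)$. So the bracketed matrix is at most $\mathbf G+\widetilde{\mathbf G}$, where $\mathbf G$ and $\widetilde{\mathbf G}$ are the Gram matrices of $\Phi_h^{-1/2}\phi$ and $\tphi$. Finally,
$\log\det(I+\mathbf G+\widetilde{\mathbf G})\le\log\det(I+\mathbf G)+\log\det(I+\widetilde{\mathbf G})\le\Gamma$.
\end{proof}

The next lemma is a standard scale-free experts bound; compare \citet{derooij2014}.

\begin{lemma}[Scale-free weights]\label{lem:hedge}
Fix $k,h,s$, and let $g_t(a)=G_h^{k,t}(s,a)$ for $a\in\cA_h^{k-1}(s)$. Then
\[
\max_a\frac1T\sum_{t\le T}g_t(a)\le\frac1T\sum_{t\le T}W_h^{k,t}(s)+\eta\max_{t\le T}\|g_t\|_\infty .
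\]
\end{lemma}

\begin{proof}
Let $z_t=\sum_{j\le t}g_j$ and $c_t=\max_{j\le t}\|g_j\|_\infty$, with $c_0=0$. For $c>0$, let $\Psi_c(z)$ be $c/\eta$ times the logarithm of the average of $e^{\eta z(a)/c}$ over active actions. Put $\Psi_0(0)=0$. By the power mean inequality, $\Psi_c(z)$ is nonincreasing in $c$.

Consider the increment $\Psi_{c_t}(z_t)-\Psi_{c_{t-1}}(z_{t-1})$. It is zero if $c_t=0$. If $c_t>2c_{t-1}$, it is at most $c_t\le2(c_t-c_{t-1})$. If $0<c_t\le2c_{t-1}$, it is at most $\Psi_{c_{t-1}}(z_t)-\Psi_{c_{t-1}}(z_{t-1})$, which Hoeffding's lemma bounds by
\[
W_h^{k,t}(s)+\frac{\eta c_t^2}{8c_{t-1}}\le W_h^{k,t}(s)+\frac{\eta c_T}4 .
\]
Sum over $t$, and use $W_h^{k,t}\ge0$ and $\Psi_{c_T}(z_T)\ge\max_az_T(a)-c_T(\log A)/\eta$. This gives
\[
\max_az_T(a)-\sum_tW_h^{k,t}(s)\le c_T\Bigl(\frac{\log A}\eta+\frac{\eta T}4+2\Bigr)=c_T\bigl(\sqrt{T\log A}+2\bigr)\le c_T\eta T.\qedhere
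\]
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

We first construct two good events. On them we show that uncertainty contracts from level to level and that surviving policies are nearly optimal. We then sum over episodes and levels. The symbol $\E_\pi$ denotes expectation over a new target trajectory under $\pi$, with all data held fixed. In episode $n$ this trajectory starts at $s_{n,1}$ unless stated otherwise.

\subsection{Confidence Bounds}

\begin{lemma}\label{lem:conf}
There are random measurable functions $\xi_{n,h}:\cS\to\{0,1\}$ with the following properties.
\begin{enumerate}
\item[(a)] If \eqref{eq:weight} holds and $\xi_{n,h}(s)=0$, then every stage-$h$ regression in episode $n$ satisfies
\[
\bigl|\Fit_h^{k,t}(\alpha,V)-\alpha R_h-P_hV\bigr|(s,a)\le b_h^{k,t}(s,a)\qquad\text{for all }a\in\cA_0 .
\]
\item[(b)] Let $Z_{n,H+1}=0$, $Z_{n,h}(s)=\xi_{n,h}(s)+\max_{a\in\cA_0}P_hZ_{n,h+1}(s,a)$ and $\zeta_n=Z_{n,1}(s_{n,1})$. Then $\sum_n\zeta_n\le1$ with probability at least $1-\delta/4$.
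\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Independence.} Order the cells lexicographically by $(k,t,-h)$, and fix $c=(k,t,h)$. By \eqref{eq:hedge}--\eqref{eq:elim}, in every episode both $\nu^{k,t}$ and each function $V$ passed to $\Fit_h^{k,t}$ are computed from cells before $c$.

Generate each target episode from its own independent random seed, so that its trajectory is a function of the seed and the policy played. This uses the fact that the initial states are fixed. Let $\mathcal F_c$ be generated by all labels, together with the seeds and source trajectories whose labels precede $c$. By induction along the order, the contents of the cells before $c$ are $\mathcal F_c$-measurable at all times. Hence so are the policies $\nu_i^{k,t}$ for all $i\le N$, and all the functions $V$ above.

Given $\mathcal F_c$, the trajectories labelled $c$ are therefore independent. Condition also on their stage-$h$ pairs $x_i$. The outcomes $(r_i,s_i')$ remain independent, and each has the one-step law of its task at $x_i$.

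\emph{Error decomposition.} Consider one regression in cell $c$ and episode $n$. Let $f_0=\alpha R_h+P_hV$, $f_1=\alpha R_h^{(1)}+P_h^\omega V$ and $\theta=\sqrt2(f_1,f_0-f_1)$. By Assumption~\ref{as:shift},
\begin{equation}\label{eq:theta}
\langle\theta,\psi\rangle=f_0,\qquad\langle\theta,\psi_{\mathrm s}\rangle=f_1,\qquad\|\theta\|\le4B .
\end{equation}
For a target sample, put $w_i=1$, $\psi_i=\psi(x_i)$, $\epsilon_i=\alpha r_i+V(s_i')-f_0(x_i)$ and $e_i=0$. For a source sample, put $w_i=w$, $\psi_i=\psi_{\mathrm s}(x_i)$, $\epsilon_i=\alpha r_i+\omega_{i,h}V(s_i')-f_1(x_i)$ and $e_i=(\widehat\omega_{i,h}-\omega_{i,h})V(s_i')$.

Fix $x$. Let $\sigma=\|\psi(x)\|_{\widehat\Lambda^{-1}}$ and $a_i=\sqrt{w_i}\langle\psi(x),\widehat\Lambda^{-1}\psi_i\rangle$, so that $\sum_ia_i^2\le\sigma^2$. The normal equations of \eqref{eq:ridge} give
\[
\langle\widehat\theta-\theta,\psi(x)\rangle=-\lambda\langle\psi(x),\widehat\Lambda^{-1}\theta\rangle+\sum_ia_i\sqrt{w_i}\,e_i+\sum_ia_i\sqrt{w_i}\,\epsilon_i .
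\]
The first term has absolute value at most $4B\sqrt\lambda\,\sigma$. Under \eqref{eq:weight}, the second has absolute value at most $\sigma\sqrt{w\Ns\varepsilon^2}\le\sigma$. Under the conditioning above, the $a_i$ are fixed and the $\epsilon_i$ are independent and centred, each in an interval of length $2\bar\omega$. By Hoeffding's inequality, the event
\begin{equation}\label{eq:bad}
\Bigl|\sum_ia_i\sqrt{w_i}\,\epsilon_i\Bigr|>\bar\omega\sigma\sqrt{2(L+H\log A)}
\end{equation}
has probability at most $2e^{-L}A^{-H}$.

Set $\xi_{n,h}(s)=1$ if \eqref{eq:bad} occurs at $x=(s,a)$ for some $a\in\cA_0$ and one of the $K(T+2)$ stage-$h$ regressions in episode $n$. Set $\xi_{n,h}(s)=0$ otherwise. This proves (a).

\emph{Failure states are hard to reach.} For each fixed $s$, $\E\xi_{n,h}(s)\le2K(T+2)e^{-L}A^{1-H}$. By dynamic programming, $\zeta_n=\max_\pi\E_\pi\sum_h\xi_{n,h}(s_h)$, where $\pi$ ranges over policies on $\cA_0$. The law of $s_h$ under any such policy is at most $A^{H-1}$ times its law under $\mu^0$, and the latter law is nonrandom. Fubini's theorem gives
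\[
\E\sum_n\zeta_n\le2NHK(T+2)e^{-L}\le\delta/4 .
\]
Markov's inequality proves (b).
\end{proof}

\subsection{Comparing Bonuses across Cells}

Let $\Sigma_{i,h}(\nu)=\E_\nu[\psi(x_h)\psi(x_h)^\top]$ for a trajectory started at $s_{i,1}$. Define
\[
\Lambda_{n,h}^{k,t}=\lambda I+p_k\Bigl(wS_h+\sum_{i<n}\Sigma_{i,h}(\nu_i^{k,t})\Bigr),\qquad
u_{n,h}^k(x)=\beta\|\psi(x)\|_{(\Lambda_{n,h}^{k,T+1})^{-1}} .
\]

\begin{lemma}\label{lem:bonus}
With probability at least $1-\delta/4$, the following hold for all $n,k,h$.
\begin{enumerate}
\item[(a)] $b_{n,h}^{k,T+1}\le\sqrt2\,u_{n,h}^k$. If $k\ge2$ and $t\le T$, then $b_{n,h}^{k,t}\le\sqrt2\,u_{n,h}^{k-1}$.
\item[(b)] For every $x$, at least half of the rounds $t\le T$ satisfy $b_{n,h}^{k,t}(x)\ge u_{n,h}^k(x)/2$.
\item[(c)] For $t\le T$, $\sum_{i=1}^N\E_{\pi_i^{k,t}}b_{i,h}^{k,t}(x_h)\le6\beta\sqrt{N\Gamma/p_k}$.
\end{enumerate}
\end{lemma}

\begin{proof}
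Condition on the source trajectories. Reveal their labels one at a time, and then the labelled target episodes in time order. The increments of $\widehat\Lambda_h^{k,t}$ are of the form in Lemma~\ref{lem:matrix}. Their conditional means before episode $n$ sum to $\Lambda_{n,h}^{k,t}-\lambda I$. Since $\lambda=2L$, a union bound over cells and episodes gives, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:sandwich}
\tfrac12\Lambda_{n,h}^{k,t}\preceq\widehat\Lambda_{n,h}^{k,t}\preceq2\Lambda_{n,h}^{k,t}\qquad\text{for all }n,k,t,h.
\end{equation}

(a) By \eqref{eq:mix} and $p_k=2p_{k-1}$, we have $\Lambda_{n,h}^{k,t}\succeq\Lambda_{n,h}^{k-1,T+1}$. Both claims now follow from \eqref{eq:sandwich}.

(b) Write $\Lambda_t=\Lambda_{n,h}^{k,t}$. By \eqref{eq:mix}, $\Lambda_{T+1}=T^{-1}\sum_{t\le T}\Lambda_t$. Let $v=\Lambda_{T+1}^{-1}\psi(x)$ and $\sigma^2=\langle v,\psi(x)\rangle$. The average of $\|v\|_{\Lambda_t}^2$ over $t\le T$ equals $\sigma^2$, so at least half of these numbers are at most $2\sigma^2$. For those rounds, Cauchy--Schwarz gives $\sigma^2\le\sqrt2\,\sigma\|\psi(x)\|_{\Lambda_t^{-1}}$. Now apply \eqref{eq:sandwich}.

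(c) Let $d_i$ be the law of $x_h$ under the realized policy $\pi_i^{k,t}$, started at $s_{i,1}$. Lemma~\ref{lem:potential} holds for every sequence of distributions, and so for this one. By \eqref{eq:mix} and \eqref{eq:sandwich}, $\widehat\Lambda_{i,h}^{k,t}\succeq(p_k/4)\bar\Lambda_i$. Cauchy--Schwarz bounds the sum by $2\beta\sqrt{8N\Gamma/p_k}$.
\end{proof}

From now on we assume \eqref{eq:weight} and work on the events of Lemmas~\ref{lem:conf} and~\ref{lem:bonus}. In the next two subsections we fix an episode and omit the subscript $n$.

\subsection{Contraction of Uncertainty}

Call a Markov policy \emph{$k$-active} if it uses only actions in the sets $\cA_h^k(s)$. For $u\ge0$ and $y\in\mathbb R$, let
\[
F(u,y)=y+(1-e^{-u})(1-y).
\]
This function is increasing and $1$-Lipschitz in $y$. For nonnegative functions $u=(u_h)$, define $J^k_{H+1}[u]=0$ and
\[
J_h^k[u](s)=\max_{a\in\cA_h^k(s)}F\bigl(u_h(s,a),P_hJ^k_{h+1}[u](s,a)\bigr).
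\]
By dynamic programming, $J_h^k[u](s)$ is the maximum over $k$-active policies of
\[
\E_\pi\Bigl[1-\exp\Bigl(-\sum_{j\ge h}u_j(x_j)\Bigr)\Bigm|s_h=s\Bigr].
\]
Hence $J_h^k[u]$ lies in $[0,1]$ and is monotone and subadditive in $u$. Also $J_h^k[cu]\le cJ_h^k[u]$ for $c\ge1$, $J_h^k[u]\le J_h^{k-1}[u]$, and $J_h^k[\xi]\le Z_h$. The recursions for $J$ and $Z$ give
\begin{equation}\label{eq:super}
P_hJ^k_{h+1}[u](s,a)\le J^k_h[u](s),\qquad P_hZ_{h+1}(s,a)\le Z_h(s)\qquad\text{for }a\in\cA_h^k(s).
\end{equation}

\begin{lemma}\label{lem:clip}
Let $g_h:\cS\to[0,1]$ satisfy $g_{H+1}=0$ and $g_h(s)\le\max_{a\in\cA_h^k(s)}(u_h+P_hg_{h+1})(s,a)$. Then $g_h\le3J_h^k[u]$.
\end{lemma}

\begin{proof}
By backward induction, it suffices to show that $\min\{1,u+3y\}\le3F(u,y)$ for $u\ge0$ and $y\in[0,1]$. If $u\ge1$ or $y\ge1/3$, then $3F(u,y)\ge1$. Otherwise $1-e^{-u}\ge u/2$ and $1-y\ge2/3$, so $3F(u,y)\ge3y+u$.
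\end{proof}

Define the uncertainty of level $k\ge1$ by $U_k=J_1^{k-1}[u^k](s_1)$, and put $U_0=1$.

\begin{lemma}[Contraction]\label{lem:contract}
For every $k\in[K]$,
\[
U_k\le\frac12U_{k-1}+\frac{12}T\sum_{t=1}^T\sum_{h=1}^H\E_{\pi^{k,t}}b_h^{k,t}(x_h)+7\zeta .
\]
\end{lemma}

\begin{proof}
Omit the index $k$ from $G,W,b,\pi$. Let $\bar G_h$ and $\bar W_h$ be the averages over $t\le T$.

\emph{Step 1: the gains are controlled by the previous uncertainty.} For all $s$ and $a\in\cA_0$,
\[
G_h^t\le3b_h^t+\xi_h+P_hW_{h+1}^t .
\]
This follows from Lemma~\ref{lem:conf}(a) where $\xi_h(s)=0$, and from $G_h^t\le1$ elsewhere. Unrolling along $\pi^t$ gives
\begin{equation}\label{eq:onpolicy}
W_1^t(s_1)\le3\sum_h\E_{\pi^t}b_h^t(x_h)+\zeta .
\end{equation}
Put $Y_h=3J_h^{k-1}[3\sqrt2\,u^{k-1}+\xi]$ if $k\ge2$, and $Y_h\equiv1$ if $k=1$. Then $G_h^t(s,a)\le Y_h(s)$ for $a\in\cA_h^{k-1}(s)$. For $k\ge2$, this follows from Lemma~\ref{lem:bonus}(a) and Lemma~\ref{lem:clip} with $g_h(s)=\max_{a\in\cA_h^{k-1}(s)}G_h^t(s,a)$. Lemma~\ref{lem:hedge} therefore gives
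\begin{equation}\label{eq:local}
\bar G_h(s,a)\le\bar W_h(s)+\eta Y_h(s)\qquad\text{for }a\in\cA_h^{k-1}(s).
\end{equation}
The properties of $J$ and $9\sqrt2<13$ also give
\begin{equation}\label{eq:Y}
Y_1(s_1)\le13U_{k-1}+3\zeta .
\end{equation}

\emph{Step 2: the average gain dominates the new uncertainty.} Let $x=(s,a)$ with $\xi_h(s)=0$ and $a\in\cA_0$. Put $y_t=P_hW_{h+1}^t(x)\in[0,1]$, with average $\bar y$. By Lemma~\ref{lem:conf}(a),
\[
G_h^t(x)\ge\min\{1,y_t+b_h^t(x)\}\ge y_t+\bigl(1-e^{-b_h^t(x)}\bigr)(1-y_t).
\]
Let $\mathcal T$ be the set of rounds from Lemma~\ref{lem:bonus}(b). Then $T^{-1}\sum_{t\in\mathcal T}(1-y_t)\ge\frac12-\bar y$. Averaging over $t$ gives $\bar G_h(x)\ge\bar y+(1-e^{-u_h^k(x)/2})(\frac12-\bar y)$, that is,
\begin{equation}\label{eq:dominate}
2\bar G_h(x)\ge F\bigl(u_h^k(x)/2,\ 2P_h\bar W_{h+1}(x)\bigr).
\end{equation}

\emph{Step 3: backward induction.} Write $J_h=J_h^{k-1}[u^k/2]$. We claim that
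\[
J_h\le2\bar W_h+2\eta(H-h+1)Y_h+Z_h .
\]
This is trivial for $h=H+1$. It also holds wherever $\xi_h(s)=1$, since there $Z_h(s)\ge1$. At any other state, let $x=(s,a)$ attain the maximum defining $J_h(s)$. The induction hypothesis, followed by \eqref{eq:dominate} and \eqref{eq:super}, gives
\begin{align*}
J_h(s)&\le F\bigl(u_h^k(x)/2,\,2P_h\bar W_{h+1}(x)\bigr)+2\eta(H-h)P_hY_{h+1}(x)+P_hZ_{h+1}(x)\\
&\le2\bar G_h(x)+2\eta(H-h)Y_h(s)+Z_h(s).
\end{align*}
Now \eqref{eq:local} proves the claim.

Finally, $U_k\le2J_1(s_1)\le4\bar W_1(s_1)+4\eta HY_1(s_1)+2\zeta$. Substitute \eqref{eq:onpolicy}, \eqref{eq:Y} and $4\eta H\le1/26$.
\end{proof}

\subsection{Surviving Policies Are Nearly Optimal}

\begin{lemma}\label{lem:elim}
For $0\le k\le K$, every $k$-active policy $\pi$ satisfies
\[
(V_1^*-V_1^\pi)(s_1)\le H^2\bigl(34U_k+(2k+6)\zeta+4B/N\bigr).
\]
\end{lemma}

\begin{proof}
The case $k=0$ is trivial because $U_0=1$. Let $k\ge1$. Write $v_h^j$ for the optimal value among $j$-active policies, divided by $H$. Put $v_h=v_h^{k-1}$ and $q_h=R_h/H+\gamma P_hv_{h+1}\in[0,1]$. Backward induction in \eqref{eq:bounds} gives
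\begin{equation}\label{eq:valid}
\underline Q_h(s,a)-Z_h(s)\le q_h(s,a)\le\overline Q_h(s,a)+Z_h(s)\qquad\text{for }a\in\cA_0 .
\end{equation}
Indeed, this is trivial if $\xi_h(s)=1$. Otherwise use Lemma~\ref{lem:conf}(a) and $\underline V_{h+1}-Z_{h+1}\le v_{h+1}\le\overline V_{h+1}+Z_{h+1}$. Clipping preserves both inequalities because $q_h\in[0,1]$.

Similarly, $|\overline Q_h-\underline Q_h|\le4b_h^{k,T+1}+\xi_h+P_h|\overline V_{h+1}-\underline V_{h+1}|$. By Lemmas~\ref{lem:bonus}(a) and~\ref{lem:clip}, for $a\in\cA_h^{k-1}(s)$,
\[
|\overline Q_h-\underline Q_h|(s,a)\le D_h(s):=3J_h^{k-1}[4\sqrt2\,u^k+\xi](s),\qquad D_1(s_1)\le17U_k+3\zeta .
\]
For any $k$-active $\pi$, telescoping gives
\begin{equation}\label{eq:pdl}
v_1(s_1)-V_1^\pi(s_1)/H=\sum_h\gamma^{h-1}\E_\pi\bigl[v_h(s_h)-q_h(x_h)\bigr].
\end{equation}
By \eqref{eq:super}, $\E_\pi D_h(s_h)\le D_1(s_1)$ and $\E_\pi Z_h(s_h)\le\zeta$. We now fix $(h,s)$ and omit it from the notation.

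\emph{All surviving actions have small gap.} If $a$ survives \eqref{eq:elim}, then
\[
q(a)\ge\underline Q(a)-Z\ge\underline V-D-Z\ge\overline V-2D-Z\ge v-2D-2Z .
\]
So \eqref{eq:pdl} is at most $2H(D_1(s_1)+\zeta)\le H(34U_k+8\zeta)$.

\emph{Some surviving action has gap at most $2Z$.} Let $a^*$ maximize $q$ and let $a'$ maximize $\underline Q$ over $\cA_h^{k-1}(s)$. The action $a'$ always survives. If $a^*$ does not, then \eqref{eq:valid} gives
\[
q(a')\ge\underline V-Z>\overline Q(a^*)-Z\ge v-2Z .
\]
Applying \eqref{eq:pdl} to a policy that takes such actions gives $v_1^{k-1}(s_1)-v_1^k(s_1)\le2H\zeta$. This holds at every level, so $v_1^0(s_1)-v_1^{k-1}(s_1)\le2H(k-1)\zeta$.

\emph{Discretization.} By \eqref{eq:theta}, $Q_h^*/H=\langle\theta,\psi\rangle$ with $\|\theta\|\le4B$. By Assumption~\ref{as:net}, $\max_{a\in\cA_0}Q_h^*(s,a)\ge V_h^*(s)-4BH/N$. Hence $V_1^*-Hv_1^0\le4BH^2/N$. Adding the three losses proves the lemma.
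\end{proof}

\subsection{Summing over Episodes and Levels}

For $0\le k\le K$, let $\mathsf e_k=H\beta\sqrt{N\Gamma/p_k}$. Then $\mathsf e_{k-1}=\sqrt2\,\mathsf e_k$ and $\mathsf e_k\ge4B\sqrt N\ge K$. Since $p_0\le1/N$, we also have $\mathsf e_0\ge HN$.

Let $\mathsf U_k=\sum_nU_{n,k}$. Lemmas~\ref{lem:contract}, \ref{lem:bonus}(c) and~\ref{lem:conf}(b) give
\[
\mathsf U_k\le\tfrac12\mathsf U_{k-1}+72\,\mathsf e_k+7,\qquad\mathsf U_0=N .
\]
By induction, $\mathsf U_k\le270\,\mathsf e_k$. By Lemma~\ref{lem:elim}, any sequence of $k$-active policies, one for each episode, therefore has total regret at most $C_1H^2\mathsf e_k$, where $C_1\ge1$ is absolute.

Let $\mathsf R_k=\sum_n(V_1^*-V_1^{\mu_n^k})(s_{n,1})$. The policies $\pi_n^{k,t}$ are $(k-1)$-active, so \eqref{eq:mix} gives
\[
\mathsf R_k\le\tfrac12\mathsf R_{k-1}+\tfrac12C_1H^2\mathsf e_{k-1},\qquad\mathsf R_0\le HN .
\]
By induction, $\mathsf R_k\le3C_1H^2\mathsf e_k$.

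An episode receives level $k$ with probability $H(T+1)p_k$. Given that level, it plays the average of $\nu_n^{k,1},\dots,\nu_n^{k,T+1}$, which is $\mu_n^k$. The sum over $n$ of the conditional expected regret of episode $n$, given the past, is therefore
\[
\sum_{k=1}^KH(T+1)p_k\mathsf R_k\le3C_1H^3\beta\sqrt{N\Gamma}\;H(T+1)\sum_{k=1}^K\sqrt{p_k}\le12C_1H^3\beta\sqrt{N\Gamma H(T+1)} .
\]
The last step uses $\sum_k\sqrt{p_k}\le4\sqrt{p_K}$ and $p_K\le1/(H(T+1))$.

By the Azuma--Hoeffding inequality, $\Reg(N)$ exceeds this sum of conditional expectations by more than $H\sqrt{2NL}$ with probability at most $\delta/4$. Since $T+1=O(H^2\log A)$, the stated bound follows. It holds whenever \eqref{eq:weight} does, outside an event of probability at most $\delta$.\qed

\section{Proof of Corollary~\ref{cor:stream}}

Use only a source with $\kappa^{(m)}\ge\kappa/M$. At time $n$ its mean squared weight error is at most $M\varepsilon_n^2$. Suppose that Split-RWT is run for $N'$ episodes with the data and weights of time $n$, and with $\varepsilon^2=M\varepsilon_n^2$. Then $\Phi_h\succeq\min\{1/\lambda_0,w\}(\lambda_0I+\Lambda_{n,h}^{(m)})$. By \eqref{eq:res} and \eqref{eq:cov},
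\[
\Gres(N')\le\min\{\Gamma_0(N),\,N'\Ccov\,y_n^2\},\qquad y_n^2:=M\Bigl(\frac{\lambda_0}{\kappa n}+\varepsilon_n^2\Bigr).
\]

Play the first episode arbitrarily. For each $j\ge0$ with $2^j<N$, restart the algorithm on episodes $2^j+1,\dots,\min\{2^{j+1},N\}$, with confidence parameter $\delta/N$. Use the data and weights of a time $n_j\le2^j$ that minimizes $y_n$. This choice is nonrandom. By the last sentence of the preceding proof and a union bound, with probability at least $1-\delta-\delta_0$ every block $j$ has regret
\[
\tO\Bigl(H^5\sqrt{2^jN^{\beta_1}}+H^5\min\bigl\{\sqrt{2^j\Gamma_0(N)},\ 2^j\sqrt{\Ccov}\,y_{n_j}\bigr\}\Bigr).
\]
Now $2^jy_{n_j}\le2\sum_{2^{j-1}<n\le2^j}y_n$ and $\sum_{n\le N}y_n\le\sqrt M\bigl(2\sqrt{\lambda_0N/\kappa}+\sum_n\varepsilon_n\bigr)$. Summing over $j$ completes the proof.\qed

\section{Proof of Theorem~\ref{thm:minimax}}

In this appendix, constants may depend on the fixed parameters of the class.

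\subsection{Upper Bound}

The Sobolev embedding into a H\"older space shows that both feature maps are H\"older in $a$. So Assumption~\ref{as:net} holds with $\log A=O(\log N)$.

The Gagliardo--Nirenberg inequality on the cube states that $\|f\|_\infty\le C\|f\|_{W^{\tau,2}}^{d/(2\tau)}\|f\|_{L^2}^{1-d/(2\tau)}$ for $\tau>d/2$. Hence $f(x)^2\le Cz^{\rho_0-1}(\|f\|_\cK^2+z\|f\|_{L^2}^2)$ for all $f\in\cK$ and $z>0$. Let $\Sigma=\E\phi\phi^\top$ under the uniform law. By duality,
\begin{equation}\label{eq:sob}
\sup_x\|\phi(x)\|^2_{(I+z\Sigma)^{-1}}\le Cz^{\rho_0-1}.
\end{equation}
For $X=\sum_{i\le N}\phi(x_i)\phi(x_i)^\top$, concavity of $\log\det$ and \eqref{eq:sob} give
\begin{align*}
\log\det(I+X)&\le\log\det(I+N\Sigma)+\tr\bigl((I+N\Sigma)^{-1}X\bigr)\\
&=\int_0^N\tr\bigl((I+z\Sigma)^{-1}\Sigma\bigr)dz+\tr\bigl((I+N\Sigma)^{-1}X\bigr)=O(N^{\rho_0}).
\end{align*}
Thus $\Gamma_0(N)=O(N^{\rho_0})$, and likewise $\Gamma_1(N)=O(N^{\rho_1})$.

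Take $\delta=1/N$. If $\Ns=0$, Theorem~\ref{thm:main} already gives the bound. Otherwise apply Lemma~\ref{lem:matrix} to the source features and to the scalars $(\widehat\omega_{i,h}-\omega_{i,h})/\bar\omega$. With probability at least $1-\delta$, for all $h$,
\[
\Lambda_h^{\mathrm s}\succeq\tfrac14\Ns\Sigma-LI,\qquad\sum_i(\widehat\omega_{i,h}-\omega_{i,h})^2\le2\Ns\varepsilon^2+\bar\omega^2L .
\]
Run the algorithm with $2\varepsilon^2+\bar\omega^2L/\Ns$ in place of $\varepsilon^2$. Then $w\Ns\ge\Neff/(3+\bar\omega^2L)$ and $(L+1)\Phi_h\succeq I+\frac14w\Ns\Sigma$. By \eqref{eq:res} and \eqref{eq:sob},
\[
\Gres(N)=\tO\bigl(\min\{N^{\rho_0},N\Neff^{\rho_0-1}\}\bigr)=\tO\bigl(N(N+\Neff)^{\rho_0-1}\bigr).
\]
Theorem~\ref{thm:main} gives the upper bound. The failure events add at most $2H$ to the expected regret.

\subsection{Lower Bound}

We hide a bump in the action space, as in \citet{scarlett2017}. Fix distinct states $s_+$ and $s_-$. In the \emph{base instance} the two tasks coincide and all transitions are uniform on $\cS$. The first reward is Bernoulli$(1/2)$, independent of the next state. The second reward is $\mathbf 1\{s=s_+\}$, and later rewards are zero. Source initial states and actions are uniform, and $\widehat\omega\equiv1$.

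Fix a smooth $g:\mathbb R^d\to[0,1]$ with maximum $1$ and support in $(0,1)^d$. Given $\tau>d/2$ and $\bar N\ge N$, put
\[
\ell=\lceil2\bar N^{1/(2\tau)}\rceil,\qquad\Delta=\tfrac16\ell^{d/2-\tau},\qquad g_j(a)=\Delta\,g(\ell a-j),\quad j\in\{0,\dots,\ell-1\}^d .
\]
The $g_j$ are supported in disjoint cubes of volume $\ell^{-d}$, and $\|g_j\|_{W^{\tau,2}}=O(1)$ by scaling. Moreover,
\[
\Delta^2\ell^{-d}\le\frac1{36\bar N},\qquad\Delta\asymp\bar N^{-(1-d/(2\tau))/2}.
\]
Consider three families of perturbations of the base instance, each indexed by $j$.
\begin{enumerate}
\item \emph{Shift.} Take $\tau=\tau_1$ and $\bar N=N$. The first target reward is Bernoulli$(1/2+g_j(a))$.
\item \emph{Source size.} Take $\tau=\tau_0$ and $\bar N=N+\Ns$. The first reward is Bernoulli$(1/2+g_j(a))$ in both tasks.
\item \emph{Ratio error}, for $\varepsilon>0$. Take $\tau=\tau_0$ and $\bar N=N+\varepsilon^{-2}$. The first target transition moves to $s_\pm$ with probability $(1\pm g_j(a))/|\cS|$, and is otherwise unchanged.
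\end{enumerate}
Let $\omega$ be the true density ratio. It equals one in the first two families. In the third, $\omega\le2$ and $\E(\widehat\omega-\omega)^2\le\Delta^2\ell^{-d}\le\varepsilon^2$. So all these instances belong to $\mathfrak C(\Ns,\varepsilon)$ when $B$ is a large enough constant.

Fix a family and an algorithm. Let $\mathbb P_\circ$ and $\mathbb P_j$ be the laws of all observations under the base instance and under instance $j$. Let $N_j$ count the target episodes whose first action lies in cube $j$. Each perturbed observation contributes at most $-\frac12\log(1-4\Delta^2)\le4\Delta^2$ to the Kullback--Leibler divergence.

We have $\sum_jN_j\le N$. Source observations are perturbed only in the second family, where on average $\Ns\ell^{-d}$ of them fall in cube $j$. The chain rule therefore gives
\[
\ell^{-d}\sum_j\mathrm{KL}(\mathbb P_\circ\,\|\,\mathbb P_j)\le4\Delta^2\ell^{-d}\bar N\le\tfrac19 .
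\]
By Pinsker's and Jensen's inequalities, $\ell^{-d}\sum_j\E_jN_j\le N\ell^{-d}+N/\sqrt{18}\le3N/4$.

In instance $j$, a first action outside cube $j$ has gap at least $\gamma\Delta/|\cS|$. Some instance thus has expected regret at least $\gamma N\Delta/(4|\cS|)$. The three families give lower bounds of order
\[
N^{\frac{1+\rho_1}2},\qquad N(N+\Ns)^{-\frac{1-\rho_0}2},\qquad N(N+\varepsilon^{-2})^{-\frac{1-\rho_0}2}.
\]
Their maximum is at least half of the stated rate.\qed

\end{document}
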